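# On the Number of Experts Needed to Discover a Bucket Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bucket order ranks a set of entities while allowing ties. Kenkre, Khan and Pandit asked how many expert rankings with local errors are needed to discover a bucket order on $n$ entities. Their main theorem states that $\sqrt{200\ln n}$ rankings suffice, with probability at least $1-1/n$.

That theorem cannot be proved as stated, because it is false. Given $O(\sqrt{\log n})$ rankings, every algorithm has worst-case success probability at most $n^{-1+o(1)}$, even if it is told that there are two buckets of equal size. The claim becomes true when the square root is removed, and we give a short proof of this version. A second short argument improves the constant. The query complexity lies between $\frac32\log_2 n-O(1)$ and $4\log_2 n+O(1)$.

**Keywords:** rank aggregation, bucket order, query complexity.

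## 1 Introduction

Rank aggregation combines several rankings of the same entities into one. Often the entities fall into grades, and no meaningful order exists within a grade. The natural output is then a *bucket order*, that is, a sequence of groups of tied entities.

Suppose, for example, that judges rank wines which belong to a few classes of quality. Each judge breaks ties at random and may confuse neighboring classes, but makes no larger mistakes. How many judges must be consulted to recover the classes? Kenkre, Khan and Pandit [6] formalized this question and gave the answer $O(\sqrt{\log n})$.

In this paper, we show that the answer in their model is $\Theta(\log n)$. The obstacle to a smaller bound already appears with two buckets of equal size. A ranking reveals the bucket of every entity in its first or last quarter, but does not distinguish between the entities in its middle half. After $k$ rankings, about $n2^{-k}$ entities have never left the middle half, and their buckets must be guessed.

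## 2 Past Work and Our Results

### 2.1 Past Work

The model and the claimed bound are from [6, Section 3.2 and Theorem 4.3]. The argument there counts the possible rankings, scores each entity against the leftmost entities of the samples, and removes one bucket at a time. It applies Chernoff bounds to variables that are not independent (see Section 5.2). We know of no earlier correction.

Gionis et al. [3] decide whether two entities are tied by testing whether their pairwise preference frequency is close to $1/2$. The same test appears in the heuristics of [6, Section 5]. Caragiannis, Procaccia and Shah [1] showed that logarithmically many samples are necessary and sufficient to recover a total order under Mallows noise. Our first upper bound combines the test of [3] with the standard pair-by-pair concentration argument, as used in [1]. Chen et al. [2] recently obtained a logarithmic boundary for exact recovery in a different ordinal model.

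The view of a sample as an interleaving of independently ordered buckets underlies the count in [6, Claim 4.1]. Huang and Guestrin [5] study such distributions under the name *riffled independence*.

### 2.2 Our Results

- **The corrected theorem.** Thresholding the pairwise frequencies of $\lceil 96\ln n\rceil$ samples recovers the bucket order with probability at least $1-1/n$ (Theorem 4.1). The proof needs no enumeration of rankings and no induction on buckets.
- **A better constant.** A rule based on prefixes needs only $\lceil 4\log_2 n\rceil+4$ samples (Theorem 4.2). Its analysis is a union bound over subsets, of the kind familiar from expansion in random graphs.
- **The original statement is false.** Constant success probability requires $\log_2 n-O(1)$ samples, and success probability $1-1/n$ requires $\frac32\log_2 n-O(1)$ (Theorem 5.1). The proof uses the usual second-moment argument for coupon collecting.

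Thus our upper bounds are weaker than the bound claimed in [6], but they are optimal up to a constant factor. Both of our algorithms differ from the one analyzed there. We use no lemma of [6].

## 3 Problem Formulation

Let $V$ be a set of $n\ge2$ entities. A bucket order $\mathbf B$ is a partition of $V$ into nonempty buckets $B_1\prec\dots\prec B_\ell$. We write $u\prec v$ if the bucket of $u$ comes before that of $v$. Put $b_i=|B_i|$ and $S_i=b_1+\dots+b_i$, with $S_0=b_0=b_{\ell+1}=0$.

In an error-free ranking, $B_i$ occupies positions $S_{i-1}+1,\dots,S_i$. The *local error* condition of [6] lets an entity leave this range by at most half the size of the neighboring bucket. Accordingly, we call a total order $T$ on $V$ *admissible* if

$$
S_{i-1}+1-\frac{b_{i-1}}2\;\le\;\operatorname{pos}_T(v)\;\le\;S_i+\frac{b_{i+1}}2
\qquad\text{for all } i \text{ and all } v\in B_i. \tag{3.1}
$$

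Each query returns an independent, uniformly random admissible order, which we call a *sample*. The *query complexity* $q(n)$ is the least $k$ for which some algorithm recovers every $\mathbf B$ from $k$ samples with probability at least $1-1/n$. The number of buckets and their sizes are arbitrary and unknown.

## 4 Discovering the Underlying Bucket Order

We need only two properties of the model.

**Claim 4.1.**

(a) *The orders that a sample induces on $B_1,\dots,B_\ell$ are independent and uniformly random.*

(b) *Let $u\in B_i$ and $v\in B_j$ with $i<j$. If $v$ precedes $u$ in an admissible order, then $u$ is among the last $\lfloor b_i/2\rfloor$ entities of $B_i$, and $v$ is among the first $\lfloor b_j/2\rfloor$ entities of $B_j$.*

*Proof.* (a) Renaming entities within buckets permutes the admissible orders, and it can turn any tuple of induced orders into any other. So all tuples are equally likely.

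(b) By (3.1), no entity of a bucket after $B_i$ lies in the first $S_{i-1}+\lceil b_i/2\rceil$ positions. Earlier buckets fill at most $S_{i-1}$ of these positions. Hence at least $\lceil b_i/2\rceil$ entities of $B_i$ precede $v$, and therefore precede $u$. The assertion about $v$ follows by reversing both the total order and the bucket order, which preserves (3.1). ∎

### 4.1 The Corrected Theorem

> **Algorithm 1: Pairwise Threshold**
>
> 1. Draw $k$ samples.
> 2. For distinct $u,v$, let $M(u,v)$ be the fraction of samples in which $u$ precedes $v$.
> 3. Declare $u\prec v$ exactly when $M(u,v)>5/8$.

We use Hoeffding's inequality [4]: if $Z$ is the average of $k$ independent $0$–$1$ variables and $t>0$, then each of $\Pr(Z\ge E[Z]+t)$ and $\Pr(Z\le E[Z]-t)$ is at most $e^{-2kt^2}$.

**Theorem 4.1.** *If $k\ge 96\ln n$, then Algorithm 1 returns the correct bucket order with probability at least $1-1/n$.*

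*Proof.* Suppose $u\prec v$. By Claim 4.1, a sample can put $v$ before $u$ only if two independent events occur, each of probability at most $1/2$. So $E[M(v,u)]\le1/4$ and $E[M(u,v)]\ge 3/4$. If $u$ and $v$ share a bucket, then $E[M(u,v)]=1/2$ by Claim 4.1(a).

In every case the mean lies on the correct side of $5/8$, at distance at least $1/8$. By Hoeffding's inequality, a given ordered pair is decided wrongly with probability at most $e^{-k/32}\le n^{-3}$. There are fewer than $n^2$ ordered pairs, and the relation $\prec$ determines the buckets. ∎

### 4.2 A Better Constant

Like the algorithm of [6], the next one removes buckets from the left. Its analysis needs no concentration inequality.

> **Algorithm 2: Prefix Union**
>
> 1. Draw $k$ samples.
> 2. Let $U_j$ be the set of entities that occur in the first $j$ positions of at least one sample. Find the least $j\ge1$ with $|U_j|\le 2j$.
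> 3. Output $U_j$ as the next bucket and delete it from every sample. If entities remain, return to step 2.

**Theorem 4.2.** *Algorithm 2 fails with probability at most $4n2^{-k/2}$. This is at most $1/n$ when $k\ge4\log_2 n+4$.*

*Proof.* Call a nonempty proper subset $A$ of a bucket $B$ *bad* if, in every sample, the first $\lceil |A|/2\rceil$ entities of $B$ all belong to $A$.

We first show that the algorithm is correct if no set is bad. Suppose it has been correct so far, and let $B$ be the first remaining bucket, of size $b$. By Claim 4.1(b), the first $\lceil b/2\rceil$ positions of every shortened sample hold entities of $B$. So the algorithm chooses some $j\le\lceil b/2\rceil$, and $U_j\subseteq B$. Since $\lceil |U_j|/2\rceil\le j$, the set $U_j$ would be bad if it were a proper subset of $B$. Hence $U_j=B$.

Now fix a subset $A$ of size $a$ in a bucket of size $b$, where $0<a<b$, and put $m=\min(a,b-a)$. By Claim 4.1(a),

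$$
\Pr(A\text{ is bad})\le\Big(\frac ab\Big)^{ak/2}\le\Big(1+\frac ma\Big)^{-ak/2}\le 2^{-mk/2}.
$$

The last step uses $1+x\ge2^x$ for $0\le x\le1$. Over all buckets, at most $2\sum_i b_i^m\le 2n^m$ subsets have a given value of $m$. We may assume $n2^{-k/2}\le1/2$, since otherwise the bound is trivial. A bad set therefore exists with probability at most

$$
2\sum_{m\ge1}\big(n2^{-k/2}\big)^m\le 4n2^{-k/2}. \qquad ∎
$$

## 5 A Lower Bound on the Query Complexity

### 5.1 Two Buckets of Equal Size

Let $n$ be divisible by $4$, and consider two buckets of size $b=n/2$. Condition (3.1) then says exactly that the first quarter of the order lies in $B_1$ and the last quarter lies in $B_2$. There are $(b!)^2\binom{b}{b/2}$ such orders, in agreement with the count in [6, Claim 4.1].

**Theorem 5.1.** *Let $\mathbf B$ be uniformly random among the bucket orders with two buckets of size $n/2$. Suppose that an algorithm, possibly randomized, recovers $\mathbf B$ from $k$ samples with probability $p$. Then:*

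(i) *$p\le 14\cdot 2^k/n$.*

(ii) *If $n\ge24$ and $p\ge1-1/n$, then $k\ge\frac32\log_2 n-2$.*

*Proof.* Call an entity *hidden* if it lies in the middle half of every sample. Let $X$ and $Y$ count the hidden entities of $B_1$ and $B_2$, respectively. The samples reveal the bucket of every other entity, so they determine $X$ and $Y$.

The bucket orders consistent with the samples are obtained by placing any $X$ of the hidden entities in the first bucket and the other $Y$ in the second. These candidates have the same prior probability and the same number of admissible orders. Hence they are equally likely given the samples, and

$$
p\le E\left[\binom{X+Y}{X}^{-1}\right]. \tag{5.1}
$$

Now fix $\mathbf B$. By Claim 4.1(a), the first and last quarters of a sample are independent, uniformly random halves of $B_1$ and $B_2$. So $X$ and $Y$ are independent, with a common distribution that does not depend on $\mathbf B$. A given entity is hidden with probability $2^{-k}$. Two given entities of the same bucket are both hidden with probability

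$$
\Big(\frac12\cdot\frac{b/2-1}{b-1}\Big)^k\le4^{-k}.
$$

Writing $\mu=n2^{-k-1}$, we obtain $E[X]=\mu$ and $E[X^2]\le\mu+\mu^2$. In particular, $\operatorname{Var}X\le\mu$.

(i) Chebyshev's inequality gives $\Pr(X<\mu/2)\le4/\mu$ and $\Pr(Y=0)\le1/\mu$. Outside these two events, $\binom{X+Y}{X}\ge X+1>\mu/2$. By (5.1),

$$
p\le\frac4\mu+\frac1\mu+\frac2\mu=\frac{14\cdot2^k}{n}.
$$

(ii) The Cauchy–Schwarz inequality gives $\Pr(X\ge1)\ge E[X]^2/E[X^2]\ge(1+1/\mu)^{-1}$. When $X$ and $Y$ are both positive, the binomial coefficient in (5.1) is at least $2$. Therefore

$$
\frac1n\ge1-p\ge\frac12\Big(1+\frac1\mu\Big)^{-2}.
$$

It follows that $2^{k+1}/n=1/\mu\ge\sqrt{n/2}-1\ge\sqrt n/2$, where the last step uses $n\ge24$. Taking logarithms finishes the proof. ∎

Worst-case success probability is at most average success probability. So part (i) shows that every algorithm using $O(\sqrt{\log n})$ samples succeeds with probability at most $n^{-1+o(1)}$ on some bucket order. This refutes [6, Theorem 4.3], whatever constant replaces $200$. For a numerical instance, take $n=2^{200}$. Then $\lceil\sqrt{200\ln n}\,\rceil=167$, and the success probability is at most $14\cdot2^{-33}<2\cdot10^{-9}$.

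**Corollary 5.1.** *For every $n\ge24$,*

$$
\tfrac32\log_2(n-3)-2\;\le\; q(n)\;\le\;4\log_2 n+5.
$$

*Proof.* The upper bound follows from Theorem 4.2. For the lower bound, take two equal buckets on $n'=4\lfloor n/4\rfloor$ entities and append $n-n'$ fixed singleton buckets. By (3.1), the singletons always occupy the last positions in their correct order, and the first $n'$ positions form a sample of the two-bucket instance. Since $1-1/n\ge1-1/n'$, Theorem 5.1(ii) applies with $n'$ in place of $n$. ∎

### 5.2 The Gap in the Earlier Argument

Let $a_i$ be the leftmost entity of the $i$-th sample. In [6], the score of an entity $v$ is the sum over $i$ and $m$ of the indicators that $v$ precedes $a_i$ in the $m$-th sample. The entity joins the first bucket if its score is at least $\frac38\binom k2$. The proofs of Theorems 4.1 and 4.2 of [6] treat these indicators as independent and derive tail bounds of the form $e^{-\Omega(k^2)}$. However, indicators with the same $m$ are read from the same sample, and they are dependent.

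To see that the resulting tail bound fails, let $B_1=\{a,v\}$. With probability $2^{-k}$, the entity $a$ comes first in every sample. Then $v$ has score zero and is left out of the first bucket. Theorem 4.1 of [6] bounds the probability of this omission by $n^{-2}$, which is impossible when $k<2\log_2 n$.

## 6 Conclusions

Under local errors, $\Theta(\log n)$ expert rankings are necessary and sufficient to discover a bucket order. They suffice because a tied pair appears in each order half the time, while an untied pair is inverted at most a quarter of the time. They are necessary because each ranking can leave half of the entities unclassified. This correction does not affect the correlation clustering heuristics of [6]. We leave open the leading constant of $q(n)/\log_2 n$, which our bounds place between $3/2$ and $4$.

## References

[1] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4(3), 2016.

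[2] F. Chen, Y. Cai, T. F. Ma, and Y. Yang. Noise calibration and exact recovery for multiview ordinal rearrangement data. arXiv:2610.38986, 2026.

[3] A. Gionis, H. Mannila, K. Puolamäki, and A. Ukkonen. Algorithms for discovering bucket orders from data. In *Proceedings of the ACM SIGKDD Conference on Knowledge Discovery and Data Mining (KDD)*, pages 561–566, 2006.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[5] J. Huang and C. Guestrin. Uncovering the riffled independence structure of ranked data. *Electronic Journal of Statistics*, 6:199–230, 2012.

[6] S. Kenkre, A. Khan, and V. Pandit. On discovering bucket orders from preference data. In *Proceedings of the SIAM International Conference on Data Mining (SDM)*, 2011.
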